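# An Arithmetic Classification of Forward Algorithms in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what a forward algorithm can compute when its values must fit in a limited number of bits and still satisfy the semiring axioms exactly. We allow any commutative semiring, cancellative or not, parametrized by a monoid homomorphism from integer scores with $n$ levels. If the word length is $o(n/\log^3 n)$, we prove that the algorithm computes certain polynomial moments of the scores exactly. Up to a perturbation of the input, it learns nothing else about their distribution. The threshold is optimal up to the logarithmic factor. It follows that the binomial convolution semiring has asymptotically optimal word length for approximating Lipschitz statistics, including the leading constant. We also find the optimal word length for the normalization constant of a log-linear model. With $2^\kappa$ derivations, weights spanning $L$ binary orders of magnitude, and $q$ score levels per order, it is $\min\{L\kappa,\ q\kappa^2,\ qL\}$ up to logarithmic factors.

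**Keywords:** forward algorithm, semiring, binomial convolution, reproducible arithmetic, Mahler measure

## 1. Introduction

In this paper, we classify forward algorithms whose values occupy few bits, and we derive optimal word lengths from the classification.

Many dynamic programming algorithms are one computation carried out in different semirings (Goodman, 1999; Li and Eisner, 2009). Azuma, Shimbo, and Matsumoto (2017) describe such an algorithm by a commutative semiring $S$ and a homomorphism $f$ from a monoid of scores to the multiplicative monoid of $S$. They compose algorithms by tensor products, and they stress the value of a large "portfolio" of basic pairs $(S,f)$. For additive scores, their portfolio contains the exponential function, the pair $(\cos,\sin)$, and the sequence of powers with values in the binomial convolution semiring $\mathrm{BC}^j$.

The point of the abstraction is that the result depends only on the scores of the derivations, and not on the graph that encodes them. Floating-point arithmetic loses this property, because it is neither associative nor distributive. Some semirings do run exactly on short words, for example the Viterbi semiring and $\mathrm{BC}^j$ over the integers. We therefore ask: *what is the portfolio in finite precision?* In particular, could a well-designed rounding scheme obey the axioms and still approximate normalization constants?

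The closest earlier work comes from three areas. In reinforcement learning, the finite families of expectations that are closed under Bellman updates are moments or, without discounting, exponential-polynomial moments (Rowland et al., 2019; Marthe et al., 2023). Cho et al. (2025) extend this to nonlinear functionals with unbiased estimators. These results use exact real numbers and restrict the form of the stored values. In data streams, small automata have been reduced to linear sketches by taking a quotient by the relations between colliding inputs (Ganguly, 2008; Li et al., 2014; Kallaugher and Price, 2020). There is no multiplication in that setting, and the linear map is unconstrained. In numerical computing, summation alone can be made reproducible with a few machine words (Demmel and Nguyen, 2015). We know of no earlier classification, or tight bound on word length, for approximate arithmetic that is exactly distributive.

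Here, we outline our approach. As in the streaming reductions, we collect the relations between colliding inputs. Distributivity lets us pass to the polynomial ideal they generate. Counting then forces the nonzero roots of this ideal to be roots of unity, a mechanism familiar from the growth of solvable groups (Wolf, 1968). Its quantitative link with the Mahler measure is due to Breuillard and Varjú (2020). Our count uses a standard bound on Gaussian sums over lattices (cf. Regev and Stephens-Davidowitz, 2017). The same count bounds the multiplicity of the root $1$, a problem related to that of Borwein et al. (1999). A short blur removes all the other roots, and the root $1$ corresponds to polynomial moments.

Our contribution has three parts. First, we prove the classification (Theorem 1), for any number of features and with no assumption on the semiring. Second, we show that $\mathrm{BC}^j$ has optimal word length for Lipschitz statistics (Theorem 2). Third, we show that for normalization constants the best of three simple semirings is optimal up to logarithmic factors (Theorem 3). Hence no short-word rounding scheme of the kind asked for above exists.

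The rest of the paper proceeds as follows. Section 2.1 introduces the model, Section 2.2 counts the values of moment algorithms, and Section 2.3 states the classification. Sections 3.1 and 3.2 treat Lipschitz statistics and normalization constants. Section 4 concludes. The longer proofs are in the appendices.

## 2. Forward Algorithms in Finite Precision

### 2.1 Score Polynomials and Word Length

In this subsection, we fix notation and define word length.

Let $\mathbb N_0$ be the set of non-negative integers, and let $[n]=\{0,\dots,n-1\}$. We write $\log$ for the logarithm to base 2. Let $x=(x_1,\dots,x_m)$, where $m$ is the number of features.

The *support* of a real polynomial $P=\sum_a P_ax^a$ is $\{a\mid P_a\ne0\}$, and its *mass* is $\|P\|=\sum_a|P_a|$. Inequalities between polynomials are coefficientwise. A probability distribution on scores is identified with a non-negative polynomial of mass 1.

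**Definition 1 (Score Polynomial)** Consider a computation graph, that is, a finite dag whose internal nodes are labeled "$+$" or "$\cdot$". Let each source $s$ have a score $\phi(s)\in\mathbb N_0^m$. The *score polynomial* of a node is its value in $\mathbb N_0[x]$ when each source $s$ is given the value $x^{\phi(s)}$.

The coefficient $P_a$ is the number of derivations with total score $a$. Every nonzero element of $\mathbb N_0[x]$ is a score polynomial, since one may add up one source per derivation.

**Definition 2 (Forward Algorithm)** A *forward algorithm* is a pair $(S,f)$ of a commutative semiring $S$ and a monoid homomorphism $f\colon(\mathbb N_0^m,+)\to(S,\cdot)$. For $P,Q\in\mathbb N_0[x]$, we put $f[P]=\sum_aP_af(a)$, and we write $P\sim Q$ if $f[P]=f[Q]$.

By Theorem 1 of Azuma et al. (2017), $f[P]$ is the forward variable at any node with score polynomial $P$. Our lower bounds use only the following consequence of the axioms:
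$$P\sim Q\ \Longrightarrow\ x^aP+W\sim x^aQ+W\qquad(a\in\mathbb N_0^m,\ W\in\mathbb N_0[x]).\tag{1}$$

Definition 2 covers every deterministic node-by-node arithmetic whose result depends only on the score polynomial. Indeed, after a zero is adjoined, its reachable values form a homomorphic image of $\mathbb N_0[x]$.

**Definition 3 (Word Length)** Let $\mathcal X(k,n)$ be the set of $P\in\mathbb N_0[x]$ with mass at most $k$ and support in $[n]^m$. The *word length* of $(S,f)$ on this set is
$$\operatorname{bits}(k,n)=\log\bigl|\{f[P]\mid P\in\mathcal X(k,n)\}\bigr|.$$
The algorithm *estimates* a real function of $P$ within $\varepsilon$ on $\mathcal X(k,n)$ if some function of $f[P]$ is within $\varepsilon$ of it for every nonzero $P\in\mathcal X(k,n)$.

Note that we do not restrict the encoding of values, the cost of the operations, or the size of the graph.

### 2.2 Moment Algorithms

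The goal of this subsection is to describe the algorithms built from powers and to count their values.

For a function $g$ on scores, let $\langle P,g\rangle=\sum_aP_ag(a)$.

**Definition 4 (Moment Algorithm)** A *moment space of order $d$* is a translation-invariant linear space $V$ of real polynomials $g(y_1,\dots,y_m)$ of degree less than $d$ in each variable. The numbers $\langle P,g\rangle$ with $g\in V$ are the *$V$-moments* of $P$. The polynomials whose $V$-moments vanish form an ideal $V^\perp$. The *moment algorithm* of $V$ is $\mathbb R[x]/V^\perp$ with $f(a)=x^a$.

The number $\langle P,\prod_t\binom{y_t}{i_t}\rangle$ is the coefficient of $\prod_t(x_t-1)^{i_t}$ in the Taylor expansion of $P$. Hence $V\mapsto V^\perp$ is a bijection from moment spaces of order $d$ to the ideals containing
$$I_d=\bigl((x_1-1)^d,\dots,(x_m-1)^d\bigr).$$

For $m=1$, the moment algorithm of all polynomials of degree at most $j$ is $\mathrm{BC}^j$ with the homomorphism $a\mapsto(1,a,\dots,a^j)$. In general, $\mathbb R[x]/I_d$ is the $m$-fold tensor product of $\mathrm{BC}^{d-1}$, and moment algorithms are its quotients.

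The next two lemmas concern $m=1$. We write $\|\cdot\|_2$ for the Euclidean norm of the coefficients. The *Mahler measure* $\mathrm M(F)$ of a monic polynomial $F$ is the product of $\max\{1,|\zeta|\}$ over its roots $\zeta$.

**Lemma 1 (Counting Residues)** Let $F\in\mathbb Z[x]$ be monic of degree $r$, where $1\le r\le n$. Let $\gamma_i$ be the minimum of $\|UF\|_2$ over monic real polynomials $U$ of degree $i$. For every positive integer $h$, the number of residues of $\mathcal X(2hn^2,n)$ modulo $F$ is at least
$$\frac13\,h^r\prod_{i=0}^{n-r-1}\min\{\gamma_i,h\}.$$

**Lemma 2** Let $k\ge4n^2$.

(a) For $F$ as in Lemma 1, the set $\mathcal X(k,n)$ has at least $\frac13\min\{\mathrm M(F),2\}^n$ residues modulo $F$.

(b) For $0\le j<n$, the word length of $\mathrm{BC}^j$ on $\mathcal X(k,n)$ is at most $(j+1)\log(k+1)+\binom{j+1}2\log n$, and at least
$$\Lambda_j(k,n)=(j+1)\log\frac k{4n^2}+\frac{(j+1)^2}2\log\frac n{2(j+1)^2}-2.$$

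### 2.3 Classification

In this subsection, we show that moment algorithms account for all forward algorithms of small word length.

We begin with the simplest attempt at rounding, which identifies two adjacent scores. If $x^a\sim x^{a+1}$, then (1) identifies all scores above $a$. A single rounding step can be repeated until the error is large. The next lemma extends this observation to arbitrary relations, and it allows them to be combined with real coefficients.

**Lemma 3 (Repeating Relations)** Let $\Gamma\subset\mathbb N_0^m$ be finite, let $k\ge1$, and let $u,v\ge0$ be real polynomials supported in $\Gamma$. Suppose that $v-u$ is a real linear combination of differences $Q'-P'$, where $P'\sim Q'$ and both have support in $\Gamma$ and mass at most $k$. Then there are $P\sim Q$ in $\mathbb N_0[x]$, both with support exactly $\Gamma$, such that
$$P\ge u,\qquad Q\ge v,\qquad\|P-u\|,\ \|Q-v\|\le3k|\Gamma|.$$

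We now state the main theorem. A set of scores is called *connected* if any two of its points are joined inside it by steps that change one coordinate by 1.

**Theorem 1 (Classification)** There is an absolute constant $c>0$ with the following property. Let $(S,f)$ be a forward algorithm, let $n\ge2$ and $k\ge4n^2$, and let $b\ge1$ satisfy
$$\operatorname{bits}(k,n)\le b\le cn/\log^3n.\tag{2}$$
Put $d=\lceil b/\log(k/n)\rceil$ and $\Delta=\lceil d(\log d+3)\rceil$. Then there are a moment space $V$ of order $d$ and a distribution $B$, of degree at most $\Delta$ in each variable, such that the following statements hold.

(i) If $P,Q\in\mathcal X(k,n)$ and $P\sim Q$, then $P$ and $Q$ have the same $V$-moments.

(ii) Let $\Omega\subset\mathbb N_0^m$ be finite, nonempty, and connected, and put $\Gamma=\Omega+[n+\Delta]^m$. Let $u,v\ge0$ be real polynomials supported in $\Omega+[n]^m$ with the same $V$-moments. Then there are $P\sim Q$, both with support exactly $\Gamma$, such that
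$$P\ge Bu,\qquad Q\ge Bv,\qquad\|P-Bu\|,\ \|Q-Bv\|\le3k|\Gamma|.$$

(iii) If $m=1$, $0\le j<n$, and $b<\Lambda_j(k,n)$, then every nonzero element of $V$ has degree less than $j$.

Part (i) says that the algorithm computes the $V$-moments without any error. Part (ii) says that it cannot separate two inputs with equal $V$-moments once they are perturbed. The perturbation moves each feature by at most $\Delta$ and adds a mass that does not depend on $\|u\|$ or $\|v\|$. Our applications use $\Omega=\{0\}$. The general case shows that the conclusion persists when the support is confined to a given connected region.

**Example 1 (Viterbi and $N$-best Semirings)** A semiring that keeps the $N$ largest scores identifies the constant polynomials $N$ and $N+1$. A nonzero moment space contains the constants, so (i) gives $V=\{0\}$ when $k>N$. Such a semiring sees the boundary of the support, on which $P$ and $Q$ in (ii) agree.

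**Example 2 (Periodic Homomorphisms)** The semiring $\mathbb Z[x]/(x^s-1)$ counts the derivations in each residue class of scores modulo $s$, with at most $s\log(k+1)$ bits. It is an exact form of $(\cos,\sin)$ at frequency $1/s$. The blur $B=(1+x+\dots+x^{s-1})/s$ equalizes these counts. This is why a blur is needed in (ii).

**Example 3 (Exact Exponentials)** Let $S=\mathbb N_0$, $f(a)=2^a$, and $k=4n^2$. The word length is $n+O(\log n)$, and the conclusion of Theorem 1 fails for large $n$.

Indeed, we have $2x^a\sim x^{a+1}$, so (i) would force $g(a)=2^ag(0)$ on $[n]$ for every $g\in V$. The $d$-th difference of $g$ at $0$ then equals $g(0)$. It also vanishes, so $V=\{0\}$. Now (ii) fails for $u=0$ and a large constant $v$. Thus the range in (2) is optimal up to the factor $\log^3n$.

## 3. Optimal Word Lengths

### 3.1 Lipschitz Statistics

The goal of this subsection is to show that, within the range of Theorem 1, no semiring improves on moments for statistics of the score distribution.

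For a nonzero $P\ge0$ supported in $[R]^m$, let $\bar P$ be the distribution on $[0,1]^m$ that gives probability $P_a/\|P\|$ to the point $a/R$.

**Definition 5 (Lipschitz Statistic)** A *Lipschitz statistic* is a real function $T$ of distributions on $[0,1]^m$ such that $|T(\mu)-T(\nu)|\le W_1(\mu,\nu)$. Here $W_1$ is the Wasserstein distance for the maximum norm. To estimate $T$ means to estimate $T(\bar P)$.

**Corollary 1 (Simulation by Moments)** In Theorem 1, suppose that $(S,f)$ estimates a Lipschitz statistic $T$ within $\varepsilon$ on $\mathcal X(K,R)$, where $R\ge n+\Delta$ and $K\ge6kR^m$. Put
$$\eta=\Delta/R+6kR^m/K.$$
Then $|T(\bar\mu)-T(\bar\nu)|\le2(\varepsilon+\eta)$ for all distributions $\mu,\nu$ on $[n]^m$ with the same $V$-moments. In particular, on $\mathcal X(k,n)$ the moment algorithm of $V$ estimates $T$ within $\varepsilon+\eta$, and its word length is at most that of $(S,f)$.

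*Proof.* Apply (ii) with $\Omega=\{0\}$, $u=K\mu/2$, and $v=K\nu/2$. The resulting $P\sim Q$ lie in $\mathcal X(K,R)$, so $|T(\bar P)-T(\bar Q)|\le2\varepsilon$. The blur moves each point by at most $\Delta/R$. The added mass is a fraction at most $6kR^m/K$ of the total. Hence $W_1(\bar P,\bar\mu)$ and $W_1(\bar Q,\bar\nu)$ are at most $\eta$, which proves the first claim.

The space $V$ is zero or contains the constants. So the $V$-moments of an input determine those of its normalization. The moment algorithm outputs the midpoint of the values of $T$ consistent with them. The comparison of word lengths is (i). ∎

**Example 4 (The Mean Cannot Be Rounded)** Let $m=1$, let $T$ be the mean, and suppose that $\varepsilon+\eta<(n-1)/(2R)$. Comparing the point masses at $0$ and $n-1$ shows that $V$ contains $1$ and $y$. Thus an algorithm that only slightly beats guessing the midpoint already determines, on $\mathcal X(k,n)$, the exact number of derivations and their exact total score.

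For one feature, the optimal word length can be computed. Let
$$E_j(T)=\tfrac12\sup|T(\mu)-T(\nu)|,$$
where $\mu,\nu$ range over pairs of distributions on $[0,1]$ whose moments agree up to order $j$.

**Theorem 2 (Optimality of the Binomial Convolution Semiring)** Let $m=1$, and let $R$ exceed a sufficiently large absolute constant. Let $R^5\le K\le2^{\sqrt R}$ and $1\le j\le R^{1/5}$. For every Lipschitz statistic $T$, the following statements hold on $\mathcal X(K,R)$.

(a) $\mathrm{BC}^j$ estimates $T$ within $E_j(T)$, with word length at most
$$(j+1)\log(K+1)+\binom{j+1}2\log R.$$

(b) Every forward algorithm that estimates $T$ within some $\varepsilon<E_{j-1}(T)-4/\sqrt R$ has word length at least
$$(j+1)\log K+\binom{j+1}2\log R-O\bigl(j\log R+j^2\log(2j)\bigr).$$

The ratio of the two word lengths tends to 1 when $j\to\infty$ and $j=R^{o(1)}$.

**Example 5 (Absolute Deviation)** If $T(\mu)=\int\psi\,d\mu$, then by the Hahn–Banach theorem $E_j(T)$ is the error of the best uniform approximation of $\psi$ by polynomials of degree at most $j$. For $\psi(y)=|y-\frac12|$, this error is asymptotic to $\beta/(2j)$, where $\beta\approx0.28$ is the constant of Bernstein (1914). Let $\varepsilon\to0$ with $1/\varepsilon=R^{o(1)}$ and $K$ as in Theorem 2. The least word length for error $\varepsilon$, over all commutative semirings, is then
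$$(1+o(1))\left(\frac\beta{2\varepsilon}\log K+\frac{\beta^2}{8\varepsilon^2}\log R\right).$$

### 3.2 Normalization Constants

In this subsection, we return to the exponential function. The normalization constant can be dominated by a tiny fraction of the derivations, so Corollary 1 does not suffice. We use the control of supports in Theorem 1 instead.

Let $m=1$, and let $q$, $L$, and $\kappa$ be positive integers. Put $R=qL$ and $K=2^\kappa$. A derivation with score $a\in[R]$ has weight $2^{a/q}$, and the normalization constant is
$$Z(P)=\sum_aP_a2^{a/q}.$$

Put $\ell=\min\{L,\kappa\}$. The number of derivations estimates $\log Z$ within $L/2$, and the largest score estimates it within $\kappa/2$. So the error $\ell/2$ costs only $O(\kappa+\log R)$ bits. The next theorem shows that improving this error by a factor of 16 costs almost as much as high accuracy.

**Theorem 3 (Word Length for Normalization Constants)** There is an absolute constant $C$ with the following property. Let $R\ge2$, $\ell\ge C\log R$, and $\kappa\le R$, and put
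$$b^*=\min\{L\kappa,\ q\kappa^2,\ qL\}.$$
Then the following statements hold on $\mathcal X(K,R)$.

(a) Some forward algorithm estimates $\log Z$ within $1/R$ and has word length $O(b^*\log R)$.

(b) Every forward algorithm that estimates $\log Z$ within $\ell/32$ has word length $\Omega(b^*/\log^3R)$.

(c) If $q\ge(L\kappa)^2$, then for every error between $1/R$ and $\ell/32$ the optimal word length is $\Theta(L\kappa+L\ell\log R)$.

The three terms of $b^*$ come from three semirings. The first keeps moments and the largest score. The second keeps the exact histogram in a beam below the largest score. The third uses exact rational arithmetic.

For instance, let $L$ and $\kappa$ both be of order $t$, as is typical of sequences of length $t$, and let $q=t^5$. By (c), a semiring that works on all graphs with these parameters needs $\Theta(t^2\log t)$ bits per value.

## 4. Conclusion

We have identified the portfolio of forward algorithms in finite precision. The results consist of (1) a classification showing that a semiring with short words computes exact polynomial moments and otherwise cannot separate perturbed inputs, (2) the optimality of the binomial convolution semiring for Lipschitz statistics, and (3) the word length needed for normalization constants.

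The factor $\log^3n$ in (2) comes only from Dobrowolski's bound on the Mahler measure. It would disappear under Lehmer's conjecture. Outside the range of Theorem 3(c), our bounds for normalization constants differ by logarithmic factors. The lower bounds concern deterministic algorithms that work on all graphs with the given parameters, and the hard inputs have $\Omega(R)$ distinct scores. We leave open what can be gained by restricting the size of the graph.

## Appendix A. Proof of Lemma 1

For $t>0$, let $\theta(t)=\sum_{z\in\mathbb Z}e^{-\pi z^2/t^2}$. This function is increasing. For real $y$, Poisson summation gives
$$\sum_{z\in\mathbb Z}e^{-\pi(z+y)^2/t^2}=t\sum_{z\in\mathbb Z}e^{-\pi t^2z^2}\cos(2\pi yz)\le\theta(t).\tag{3}$$
Taking $y=0$ shows that $\theta(t)\ge t$. It also shows that $\theta(t)\le(1+1/n)t$ for $t\ge\sqrt n$, because $2\sum_{z\ge1}e^{-\pi nz^2}\le2/(e^{\pi n}-1)\le1/n$.

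Put $s=h\sqrt n$. Draw an integer polynomial $X$ of degree less than $n$ with probability $e^{-\pi\|X\|_2^2/s^2}/\theta(s)^n$. Since $F$ is monic, a residue class consists of the polynomials
$$X=X_0+\sum_{i=0}^{n-r-1}z_ix^iF\qquad(z_i\in\mathbb Z).$$
The Gram–Schmidt vectors of $F,xF,x^2F,\dots$ have lengths $\gamma_0,\gamma_1,\gamma_2,\dots$. Therefore
$$\|X\|_2^2\ge\sum_i\gamma_i^2(z_i+y_i)^2,$$
where $y_i$ depends only on $X_0$ and $z_{i+1},z_{i+2},\dots$. We sum over $z_0$, then over $z_1$, and so on, using (3) each time. Since $s/\min\{\gamma_i,h\}\ge\sqrt n$, the probability of the class is at most
$$\frac{\prod_i\theta(s/\gamma_i)}{\theta(s)^n}\le\frac1{s^n}\prod_i\frac{(1+1/n)s}{\min\{\gamma_i,h\}}\le\frac e{h^r\prod_i\min\{\gamma_i,h\}}.\tag{4}$$

For $z\ge1$ we have $(hn+z)^2\ge(hn)^2+z^2$. Hence a given coefficient exceeds $hn$ in absolute value with probability at most $e^{-\pi n}$. All coefficients therefore lie in $[-hn,hn]$ with probability at least $1-ne^{-\pi n}>0.95$.

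By (4) and $0.95/e>1/3$, these polynomials meet at least the stated number of classes. Adding $hn$ to each of the $n$ coefficients permutes the classes and gives elements of $\mathcal X(2hn^2,n)$. ∎

## Appendix B. Proof of Lemma 2

**(a)** Landau's inequality gives $\|UF\|_2\ge\mathrm M(UF)\ge\mathrm M(F)$ for monic $U$. Apply Lemma 1 with $h=2$.

**(b)** The $i$-th moment is an integer between $0$ and $kn^i$, so it takes at most $(k+1)n^i$ values. This gives the upper bound.

For the lower bound, put $r=j+1$ and $F=(x-1)^r$. The values of $\mathrm{BC}^j$ correspond to residues modulo $F$. Fix $i$, and put $N=i+r$.

The multiples of $F$ of degree at most $N$ form the subspace $W\subset\mathbb R^{[N+1]}$ orthogonal to the polynomial functions of degree less than $r$. The number $\gamma_i$ is the least norm of a vector in $W$ with last coordinate 1. Thus $\gamma_i^{-2}$ is the squared norm of the projection of the last unit vector onto $W$.

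The discrete Chebyshev polynomials $t_0,\dots,t_N$ are orthogonal on $[N+1]$, and $t_l$ has degree $l$. Normalized by $t_l(N)=1$, they satisfy (Szegő, 1975, Section 2.8)
$$\sum_{a=0}^Nt_l(a)^2=\frac{(N-l)!\,(N+l+1)!}{(2l+1)\,N!^2}.$$
For $l<N$, the reciprocal of this number is $w_l-w_{l+1}$, where $w_l=N!^2/((N-l)!\,(N+l)!)$. Hence
$$\gamma_i^{-2}=1-\sum_{l<r}(w_l-w_{l+1})=w_r.$$
Using $\ln y\ge1-1/y$, we obtain
$$\ln\gamma_i=\frac12\sum_{l=1}^r\ln\frac{i+r+l}{i+l}\ge\frac{r^2}{2(i+2r)}.$$

Take $h=\lfloor k/(2n^2)\rfloor$, so that $h\ge\max\{2,k/(4n^2)\}$. When $i+2r\ge2r^2$, the right-hand side above is less than $\ln h$. For the other $i$ we use $\gamma_i\ge1$. It follows that
$$\sum_{i=0}^{n-r-1}\ln\min\{\gamma_i,h\}\ge\frac{r^2}2\sum_{z=2r^2}^{n+r-1}\frac1z\ge\frac{r^2}2\ln\frac n{2r^2}.$$
Lemma 1 now gives the lower bound $\Lambda_j(k,n)$. ∎

## Appendix C. Proof of Lemma 3

Choose linearly independent differences, and exchange the members of a pair where necessary. We can then write
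$$v-u=\sum_{i=1}^Nc_i(Q_i-P_i),\qquad N\le|\Gamma|,\quad c_i\ge0,\quad P_i\sim Q_i.$$
Put
$$U=\sum_{a\in\Gamma}(\lfloor u_a\rfloor+1)x^a,\qquad P=U+\sum_i(P_i+Q_i).$$

Let $\tau$ increase from 0 to 1, and follow the integer polynomial $X=P+\sum_iz_i(Q_i-P_i)$ with $z_i=\lfloor\tau c_i\rfloor$. When several $z_i$ jump together, we increase them one at a time. At every stage $z_i=\tau c_i-\delta_i$ with $0\le\delta_i\le1$, so
$$X=(1-\tau)u+\tau v+(U-u)+\sum_i\bigl((1+\delta_i)P_i+(1-\delta_i)Q_i\bigr).\tag{5}$$

In particular $X\ge P_i$ for every $i$. By (1), the step from $X=(X-P_i)+P_i$ to $(X-P_i)+Q_i$ preserves $f[X]$. Hence the final polynomial $Q$ satisfies $P\sim Q$.

The sum of the last two terms of (5) is positive on $\Gamma$ and zero elsewhere. Its mass is at most $|\Gamma|+2kN\le3k|\Gamma|$. Taking $\tau=0$ and $\tau=1$ gives the remaining claims. ∎

## Appendix D. Proof of Theorem 1

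We use the following form of a theorem of Dobrowolski (1979). There is an absolute constant $c_0\in(0,1]$ such that
$$\log\mathrm M(F)\ge c_0/\log^3(2r)$$
for every monic irreducible $F\in\mathbb Z[x]$ of degree $r$ that is neither $x$ nor cyclotomic.

Put $c=c_0/25$. Then $d\le b<n-1$. A *relation* is a difference $Q-P$ with $P,Q\in\mathcal X(k,n)$ and $P\sim Q$. Let $J\subset\mathbb R[x]$ be the ideal generated by the relations. Put $I=J+I_d$, and let $V$ be the moment space with $V^\perp=I$.

**1) Parts (i) and (iii).** Every relation lies in $I$, which proves (i). Suppose that $m=1$ and that $V$ contains a polynomial of degree at least $j$. By taking differences, it contains all polynomials of degree at most $j$. Then (i) and Lemma 2(b) give $b\ge\Lambda_j(k,n)$. This proves (iii).

**2) Short relations.** Fix a variable $x_t$. There are more than $(k/n)^d\ge2^b$ polynomials in $x_t$ of degree less than $d$ with coefficients in $\{0,\dots,\lfloor k/n\rfloor\}$. All lie in $\mathcal X(k,n)$, so two of them are equivalent. Let $D_t^*\ne0$ be their difference.

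In the same way, two polynomials in $x_t$ of degree at most $\lfloor b\rfloor$ with coefficients in $\{0,1\}$ are equivalent. So some relation in $x_t$ has leading coefficient $\pm1$.

Let $F_t\in J$ be the monic greatest common divisor of all relations in $x_t$ alone. Its degree is less than $d$. By Gauss's lemma, its coefficients are integers.

**3) The roots of $F_t$.** Let $F$ be a monic factor of $F_t$ that is irreducible over $\mathbb Q$. Equivalent elements of $\mathcal X(k,n)$ in the variable $x_t$ are congruent modulo $F$. So Lemma 2(a) gives
$$n\log\min\{\mathrm M(F),2\}\le b+2\le3b.$$
If $F$ were neither $x_t$ nor cyclotomic, the left-hand side would be at least $c_0n/\log^3(2n)\ge c_0n/(8\log^3n)$. This contradicts (2). Hence
$$F_t=x_t^{p}(x_t-1)^{r}\prod_i\Phi_{s_i}(x_t),\qquad s_i\ge2,$$
where $\Phi_s$ is the $s$-th cyclotomic polynomial and repetitions are allowed.

**4) The blur.** Define the distributions
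$$B_t=x_t^p\prod_i\frac{1+x_t+\dots+x_t^{s_i-1}}{s_i},\qquad B=\prod_{t=1}^mB_t.$$
The polynomial $F_t$ divides $B_t(x_t-1)^d$. Therefore $BI\subset J$.

To bound the degree, let $s$ have $\omega$ distinct prime factors, and let $\varphi$ be Euler's function. Then $s/\varphi(s)\le\omega+1$ and $\varphi(s)\ge2^{\omega-1}$, so $s\le\varphi(s)(\log\varphi(s)+2)$. Since $p+\sum_i\varphi(s_i)<d$, we obtain
$$\deg B_t\le d(\log d+2)\le\Delta-d.$$

**5) Supports of the relations used.** For a set of scores $\Gamma'$, let $\mathcal R(\Gamma')$ be the real span of the differences $Q'-P'$ where $P'\sim Q'$ and both have support in $\Gamma'$ and mass at most $k$. We claim that
$$H\in I\text{ is supported in }[n]^m\ \Longrightarrow\ BH\in\mathcal R([n+\Delta]^m).\tag{6}$$

By Step 4, $BH=\sum_iU_iD_i$ for some relations $D_i$. Let $U_i'$ be the remainder of $U_i$ after successive division by $D_1^*,\dots,D_m^*$. It is supported in $[d]^m$. By (1), we have $\sum_iU_i'D_i\in\mathcal R([n+d]^m)$.

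The polynomial $H'=BH-\sum_iU_i'D_i$ lies in the ideal $(D_1^*,\dots,D_m^*)$ and is supported in $[n+\Delta-d]^m$. Each $D_t^*$ involves only its own variable. Hence successive division of $H'$ by these polynomials leaves remainder zero and raises no degree. Thus $H'=\sum_tU_t^*D_t^*$, with each $U_t^*$ supported in $[n+\Delta-d]^m$.

The two polynomials defining $D_t^*$ have degree less than $d$. So (1) gives $H'\in\mathcal R([n+\Delta]^m)$, and (6) follows.

**6) Part (ii).** We show by induction on $|\Omega|$ that every $H\in I$ supported in $\Omega+[n]^m$ can be written as
$$H=\sum_{a\in\Omega}x^aH_a,\qquad H_a\in I\text{ supported in }[n]^m.\tag{7}$$
Monomials are invertible modulo $I_d$, and hence modulo $I$. This settles the case $|\Omega|=1$.

Otherwise, let $a$ be a leaf of a spanning tree of $\Omega$, and let $a'$ be its neighbor. The intersection of $a+[n]^m$ and $a'+[n]^m$ contains a translate of $[d]^m$. The monomials in this translate span $\mathbb R[x]/I_d$. So the part $H^\circ$ of $H$ supported in $a+[n]^m$ is congruent modulo $I_d$ to some $H^{\circ\circ}$ supported in the intersection.

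Define $H_a$ by $x^aH_a=H^\circ-H^{\circ\circ}$. Then $H_a\in I$, and $H-x^aH_a\in I$ is supported in $(\Omega\setminus\{a\})+[n]^m$. The induction hypothesis gives (7).

Finally, apply (7) to $H=v-u\in I$. By (6) and (1), we have $Bv-Bu\in\mathcal R(\Gamma)$. Lemma 3, applied to $Bu$ and $Bv$, proves (ii). ∎

## Appendix E. Proof of Theorem 2

**(a)** Output the midpoint of the values of $T$ consistent with the computed moments. The word length is bounded in Lemma 2(b).

**(b)** Put $n=R-\lceil\sqrt R\rceil$ and $k=\lfloor K/R^2\rfloor$. Then $k\ge4n^2$, and $\Lambda_j(k,n)$ is at least the bound stated in (b). Suppose that $\operatorname{bits}(K,R)<\Lambda_j(k,n)$, and put $b=\max\{1,\operatorname{bits}(K,R)\}$. For large $R$,
$$b<\Lambda_j(k,n)\le(j+1)\log K+(j+1)^2\log R=O(R^{7/10}),$$
so (2) holds. Moreover $\log(k/n)\ge\frac13\log K$. This gives $d=O(j^2)$, and hence $\Delta\le\sqrt R$.

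Corollary 1 therefore applies with $\eta\le2/\sqrt R$. By Theorem 1(iii), the elements of $V$ have degree less than $j$.

Let $\mu,\nu$ be distributions on $[0,1]$ whose moments agree up to order $j-1$. Define a distribution on $[n]$ by
$$\mu'=\int\bigl(1+y(x-1)\bigr)^{n-1}\,d\mu(y),$$
and define $\nu'$ likewise. The difference $\mu'-\nu'$ is divisible by $(x-1)^j$, so $\mu'$ and $\nu'$ have the same $V$-moments.

The integrand is a binomial distribution with mean $(n-1)y$ and variance at most $n/4$. Hence
$$W_1(\bar\mu',\mu)\le\frac{\sqrt n}{2R}+\frac{R-n+1}R\le\frac2{\sqrt R},$$
and the same holds for $\nu$. Corollary 1 gives $|T(\mu)-T(\nu)|\le2\varepsilon+8/\sqrt R$. Thus $E_{j-1}(T)\le\varepsilon+4/\sqrt R$, contrary to the hypothesis. ∎

## Appendix F. Proof of Theorem 3

We take $C$ sufficiently large. Since $R\ge\ell\ge C\log R$, both $R$ and $\ell$ are then large.

**1) Upper bounds.** We give three forward algorithms. Each approximates $Z$ with relative error at most $2/R^2$, and hence $\log Z$ within $1/R$. Let $a^*$ be the largest score in $P$.

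**1-a) Moments and the largest score.** For $Y>0$ and $0<\delta\le\frac12$, some polynomial of degree
$$O\Bigl(\sqrt{\max\{Y,\log(1/\delta)\}\log(1/\delta)}\Bigr)$$
approximates $e^{-y}$ within $\delta$ on $[0,Y]$ (Sachdeva and Vishnoi, 2014). So there is a polynomial $p$ of degree $j=O(\sqrt{L\ell})$ with $|p(y)-2^{-y}|\le2^{-2\ell}$ on $[0,L]$.

The direct product of $\mathrm{BC}^j$ and the max-plus semiring determines
$$2^{a^*/q}\sum_aP_a\,p\bigl((a^*-a)/q\bigr).$$
This differs from $Z$ by at most $2^{a^*/q}\|P\|2^{-2\ell}$. On the other hand,
$$Z\ge2^{a^*/q}\max\{1,\|P\|2^{-L}\}\ge2^{a^*/q}\|P\|2^{-\ell}.$$
So the relative error is at most $2^{-\ell}$. By Lemma 2(b), the word length is $O(L\kappa+L\ell\log R)$.

**1-b) A beam.** Keep $a^*$ and the coefficients $P_a$ with $a>a^*-2q\kappa$. Coefficients are non-negative, so these data for $P$ and $Q$ determine them for $P+Q$ and $PQ$. They therefore define a quotient semiring of $\mathbb N_0[x]$. The omitted derivations have total weight at most $K2^{a^*/q-2\kappa}\le2^{-\kappa}Z$. The word length is $O(q\kappa^2)$.

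**1-c) Exact arithmetic.** Take $S=\mathbb Q$ and $f(a)=\rho^a$, where $\rho=\lceil R^32^{1/q}\rceil/R^3\le2$. The relative error is at most $(1+R^{-3})^R-1\le2/R^2$. The values are multiples of $R^{-3R}$ between $0$ and $2^{\kappa+R}$. Since $\kappa\le R$, the word length is $O(R\log R)$.

The best of the three proves (a). The first gives the upper bound in (c).

**2) Three conditions.** Let $(S,f)$ estimate $\log Z$ within $\ell/32$. Put
$$b=\max\{1,\operatorname{bits}(K,R)\},\qquad n=\lfloor R/2\rfloor,\qquad k=\lfloor K^{1/4}\rfloor,\qquad j=\Bigl\lfloor\tfrac1{400}\sqrt{L\min\{\ell,q\}}\Bigr\rfloor.$$
Then $\log(k/(4n^2))\ge\kappa/8$. Define $d$ and $\Delta$ as in Theorem 1. We show that the following conditions cannot all hold:
$$\text{(A)}\ \ b\le cn/\log^3n,\qquad\text{(B)}\ \ \Delta\le q\ell/64,\qquad\text{(C)}\ \ b<\Lambda_j(k,n).$$
Suppose that they do. Then Theorem 1 applies, and the nonzero elements of $V$ have degree less than $j$.

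**3) Hiding the best derivations.** Put $w=\lceil q\ell/8\rceil$ and $N=n-1-w$. Then $N\ge R/4$, $w/N\le\ell/L$, and $j^2\le N/2$.

We use two classical inequalities (Borwein and Erdélyi, 1995). If a polynomial $p$ of degree at most $j$ is bounded by 1 on $[-1,1]$, then $|p'|\le j^2$ there (Markov). Moreover, $|p(1+y)|\le\cosh(j\operatorname{arcosh}(1+y))\le e^{j\sqrt{2y}}$ for $y\ge0$ (Chebyshev).

Let $g$ have degree less than $j$, and suppose that $|g|\le1$ on the integers $0,\dots,N$. Let $Y$ be the maximum of $|g|$ on the real interval $[0,N]$. Markov's inequality gives $Y\le1+j^2Y/N$, so $Y\le2$. Chebyshev's inequality then gives
$$|g(n-1)|\le2e^{2j\sqrt{w/N}}\le2e^{\ell/200}\le2^{\ell/64}.$$
By the Hahn–Banach theorem, there is a real polynomial $\sigma$ of degree at most $N$ with $\|\sigma\|\le2^{\ell/64}$, such that $\langle\sigma,g\rangle=g(n-1)$ for all $g$ of degree less than $j$.

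Split $\sigma=\sigma^+-\sigma^-$ into positive and negative parts, and put
$$u=\sqrt K\,(x^{n-1}+\sigma^-),\qquad v=\sqrt K\,\sigma^+.$$
These polynomials have the same $V$-moments. Let $P\sim Q$ be given by Theorem 1(ii) with $\Omega=\{0\}$. By (B), their support $[n+\Delta]$ lies in $[R]$. Their masses are at most $\sqrt K(1+2^{\ell/64})+3kR\le K$. So both belong to $\mathcal X(K,R)$.

Put $Z_0=\sqrt K\,2^{(n-1)/q}$. Since $P\ge Bu$, we have $Z(P)\ge Z_0$. Using (B) and $3kR/\sqrt K\le2^{-\kappa/8}\le2^{-\ell/8}$, we also have
$$Z(Q)\le2^{\Delta/q}Z_0\left(\|\sigma\|2^{-w/q}+\frac{3kR}{\sqrt K}\right)\le2^{\ell/64}Z_0\left(2^{\ell/64-\ell/8}+2^{-\ell/8}\right)<2^{-\ell/16}Z_0.$$
No number is within $\ell/32$ of both $\log Z(P)$ and $\log Z(Q)$. This contradicts $P\sim Q$.

**4) Lower bounds.** One of the three conditions therefore fails.

If (A) fails, then $b=\Omega(qL/\log^3R)$.

If (A) holds and (B) fails, then $d(\log R+4)\ge\Delta>q\ell/64$. In particular $d\ge2$, so $d/2\le d-1\le8b/\kappa$. Hence $b=\Omega(q\ell\kappa/\log R)$, which is $\Omega(\min\{q\kappa^2,qL\}/\log R)$.

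If (C) fails, then, since $n\ge4(j+1)^2$,
$$b\ge\Lambda_j(k,n)=\Omega\Bigl(\kappa\sqrt{L\min\{\ell,q\}}+L\min\{\ell,q\}\Bigr).$$
This is $\Omega(L\kappa)$ if $\min\{\ell,q\}$ equals $L$ or $\kappa$, and it is $\Omega(qL)$ if the minimum equals $q$. The three cases prove (b).

Finally, let $q\ge(L\kappa)^2$. Then $R\le q^2$, so the bounds in the first two cases are $\Omega(q/\log^3q)$, and hence $\Omega(L\kappa\log R)$. In the third case, $\min\{\ell,q\}=\ell$ and $(j+1)^2\le\sqrt R$. Therefore
$$\Lambda_j(k,n)=\Omega\bigl(\kappa\sqrt{L\ell}+L\ell\log R\bigr)=\Omega(L\kappa+L\ell\log R),$$
where the last step follows by considering $\ell=L$ and $\ell=\kappa$ separately. This proves (c). ∎
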